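# Least-Squares Flow Matching Needs Polynomially Many Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the accuracy of flow matching depends on the number $n$ of observations and the number $N=nm$ of training pairs formed from them in $m$ passes. For targets on $\mathbb R^d$ with Gaussian-channel regularity of order $r$ and uniformly sampled times, the best Wasserstein-2 rate of a least-squares fit is
$$n^{-1/2}+n^{-(r+1)/(2r+d)}+N^{-(r+1)/(2r+d+1)},$$
up to logarithmic factors. The lower bound holds for every architecture, penalty, loss weighting and sampler. It requires only that the entropy of the class stay below an explicit threshold, which is polynomially larger than the entropy needed to attain the rate. Hence, for $d\ge2$, one pass is polynomially suboptimal, and about $n^{1/(2r+d)}$ passes are necessary and sufficient for the minimax exponent. The lower bound extends to compact domains, total variation, denoising score matching, arbitrary time distributions, and gradient methods with a limited number of steps. For one pass, we show that the exponent of the entropy threshold is sharp.

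## 1. Introduction

Flow matching and diffusion models reduce distribution learning to regression. An observation is mixed with Gaussian noise at a random time, and a network is fitted by least squares to predict a linear combination of the observation and the noise (Lipman et al., 2023; Liu et al., 2023; Albergo and Vanden-Eijnden, 2023). The fitted field then drives a differential equation that produces new samples.

Most minimax guarantees for these methods concern a loss in which time and noise have been integrated out. Actual training uses finitely many draws. Gao, Huang, Jiao and Zheng (2024) analyzed one uniform time and one noise vector per observation. Under their Gaussian-channel regularity condition GCR$(r)$, they proved a $W_2$ upper bound of order $n^{-r/(2r+d)}$ and a minimax lower bound of order $n^{-(r+1)/(2r+d)}$. They asked whether this empirical risk can give a faster rate.

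On the cube, Gao and Jiao (2026) have since shown that $n^{1/(2r+d)}$ passes suffice for the minimax exponent. For diffusion models, Oko et al. (2023) used either polynomially many draws or a modified time distribution. These results are upper bounds for particular networks. They do not say whether a better architecture, loss weighting or sampler could make the extra draws unnecessary.

Ordinary minimax arguments cannot decide this. Each training pair determines its observation exactly, so one pass loses no information. Counting the possible fits does not help either, since a quantized wavelet estimator is minimax optimal and has few possible values. The evidence for an obstruction comes from Proposition E.1 of Gao et al. (2024). On a one-parameter model with a perturbation of frequency $k$, the one-draw loss inflates the asymptotic variance by a factor of order $k$.

We prove that this inefficiency belongs to least squares itself. Given the regression inputs, the data sets on which a fixed candidate minimizes the loss form a convex set, however nonconvex the class may be. Conditioning on a convex set cannot increase a Gaussian variance, and this limits what the fit can reveal about nonlinear statistics of the data. Detail of the density below the noise level of an input is visible only through such statistics.

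Our contributions are the following.

- *A lower bound for every least-squares fit.* Essentially, only observations that receive a noise level of order $\delta$ or less help to resolve the target at scale $\delta$, unless the class has entropy above $\delta^{-(r+d)}$ (Theorem 3.1). Representing the target at that scale takes only about $\delta^{-d}$ parameters.

- *The exact dependence on the number of passes.* For a time density of order $(1-t)^{a-1}$, the cost of finitely many draws is $N^{-(r+1)/(2r+d+a)}$. We prove matching bounds under GCR$(r)$ for all $a>0$ with one pass, and for $a\le2$ with many passes (Theorem 3.2). In the setting of Gao et al. (2024), the exponent improves to $(r+1)/(2r+d+1)$ and no further.

- *Sharpness of the entropy threshold.* With one pass, a class that exceeds the threshold by any power of $n$ can beat the rate (Theorem 6.1).

Section 2 defines the procedures and target classes, and Section 3 states the main results. Section 4 proves the lower bound and Section 5 the upper bound. Section 6 treats the entropy threshold. Section 7 compares the results with earlier work.

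## 2. Model and least-squares procedures

Write $\varphi_{h^2}$ for the density of $N(0,h^2I_d)$, $\varphi=\varphi_1$, and $|\cdot|$ for the Euclidean norm. Densities are identified with their laws. Constants $c,C$ may depend on the fixed class and parameters, but not on $n$, $m$, or any tuning scale. We write $x\lessapprox y$ if $x\le C(\log n)^Cy$. All procedures are measurable.

### 2.1. Training pairs

Let $Y_1,\dots,Y_n$ be independent with density $p$. In pass $l\le m$, observation $i$ receives a time $T_{il}\in(0,1)$ and a fresh standard Gaussian vector $Z_{il}$. The arrays $Y,T,Z$ are independent. The $N=nm$ inputs and responses are
$$X_{il}=(1-T_{il})Z_{il}+T_{il}Y_i,\qquad U_{il}=Y_i-Z_{il}=\frac{Y_i-X_{il}}{1-T_{il}}.\tag{2.1}$$
Let $p_t$ be the density of $X_t=(1-t)Z+tY$. The population velocity is $v_p(t,x)=\mathbb E[Y-Z\mid X_t=x]$.

The joint law of the times is arbitrary unless stated otherwise. We say that the times have *order* $a>0$ if they are independent with a common density $\rho(t)\asymp(1-t)^{a-1}$. Uniform times have order one.

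### 2.2. Procedures

The *design* $\mathcal D$ consists of all pairs $(T_{il},X_{il})$ and an independent random seed.

**Definition 2.1.** A *least-squares procedure with budget $B$* chooses, as functions of $\mathcal D$, vector fields $f_1,\dots,f_K$ with $K\le e^B$, weights $w_{il}\ge0$, and real penalties $\mathrm{pen}_k$. It computes the first minimizer $\hat k$ of
$$\sum_{i,l}w_{il}\,|f_k(T_{il},X_{il})-U_{il}|^2+\mathrm{pen}_k.\tag{2.2}$$
Its output is a probability measure $\hat\mu$ that is an arbitrary function of $(\mathcal D,\hat k)$.

A *gradient procedure with budget $B$* evaluates at most $B$ real affine functions of $(Y_1,\dots,Y_n)$, each chosen from $\mathcal D$ and the earlier values. Its output $\hat\mu$ is an arbitrary function of $\mathcal D$ and these values.

The first definition covers all networks whose weights occupy $B/\log2$ bits, followed by any ODE or SDE sampler. For an infinite class, it covers the approximate minimizer obtained from a fine uniform net. Any guarantee that tolerates a polynomially small optimization error is therefore subject to our lower bound, with $B$ the metric entropy.

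By (2.1), each coordinate of a minibatch gradient is affine in $Y$ given $\mathcal D$. Thus $j$ steps of any first-order method on $S$ real parameters form a gradient procedure with budget $jS$.

Other Gaussian schedules reduce to (2.1): divide the input $\alpha Y+\sigma Z$ by $\alpha+\sigma$. Noise, score and data prediction then differ from (2.2) only by weights and an affine change of the candidates.

### 2.3. Target classes

Put $\ell_h=\log(p*\varphi_{h^2})$. For an integer $r\ge2$, the class $\mathcal Q_r$ of Gao et al. (2024) consists of the densities satisfying the following conditions with fixed constants. The mean is bounded and the moment generating function is finite. The laws proportional to $e^{b\cdot y-\lambda|y|^2/2}p(y)$, for $b\in\mathbb R^d$ and $0\le\lambda\le1$, have uniformly bounded covariance. Finally,
$$|\nabla\ell_h(z)|\le H(1+|z|),\qquad h\|D^j\ell_h\|_\infty\le H\qquad(0<h\le1,\ 2\le j\le r+1).\tag{2.3}$$

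The lower bound is local. Let $p_0$ be a bounded density with $p_0\ge c_0>0$ on $[0,1]^d$, let $r>0$ be real, and fix $0<\kappa_0\le c_0/2$. Define
$$\mathcal H_r=\Big\{p_0+g:\ \operatorname{supp}g\subset[0,1]^d,\ \|g\|_{C^r(\mathbb R^d)}\le\kappa_0,\ \int g=0,\ \int xg=0\Big\}.$$
For $p_0=\varphi$ and integer $r\ge2$, Proposition 4.7 of Gao et al. (2024) gives $\mathcal H_r\subset\mathcal Q_r$ when the constants of $\mathcal Q_r$ are large enough. Under the same proviso, their Theorem C.1 shows that every estimator has $W_2$ risk at least $c\max\{n^{-1/2},n^{-(r+1)/(2r+d)}\}$ over $\mathcal Q_r$. We assume throughout that the constants are this large.

## 3. Lower bound and learning guarantee

The total precision of the inputs formed from $Y_i$ is $\Lambda_i=\sum_lT_{il}^2/(1-T_{il})^2$. For an integer $L\ge1$, define the effective sample size at scale $\delta$ by
$$n_L(\delta)=\sum_{i=1}^n\mathbb E\big[\min\{1,\delta^2\Lambda_i\}^L\big]\le n.$$

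**Theorem 3.1 (Lower bound for all classes and samplers).** *Fix $\mathcal H_r$ and $L\ge1$. There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, every $m$, and every law of the times. If $0<\delta\le1/\log n$ and*
$$\delta^{2r+d}\,n_L(\delta)\le1,\qquad\delta^{r+d}B\le1,\tag{3.1}$$
*then every least-squares or gradient procedure with budget $B$ satisfies*
$$\sup_{p\in\mathcal H_r}\mathbb E_pW_1(\hat\mu,p)\ge c\,\delta^{r+1},\qquad\sup_{p\in\mathcal H_r}\mathbb E_p\mathrm{TV}(\hat\mu,p)\ge c\,\delta^r.$$

Suppose $\mathbb P(1-T_{il}\le s)\le Cs^a$ for all $i,l,s$. Integrating this tail bounds $\mathbb E\min\{1,\delta/(1-T_{il})\}^{2L}$ by $C\delta^a$ if $2L>a$, with an extra factor $\log(1/\delta)$ if $2L=a$. Since $x\mapsto\min\{1,x\}$ is subadditive,
$$\begin{aligned}n_1(\delta)&\le CN\delta^a&&(a<2),\\ n_1(\delta)&\le CN\delta^2\log(1/\delta)&&(a=2),\\ n_L(\delta)&\le CN\delta^a&&(m=1,\ 2L>a).\end{aligned}\tag{3.2}$$
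Accordingly, set
$$\delta_*=\max\{n^{-1/(2r+d)},\,N^{-1/(2r+d+a)}\},\qquad\mathfrak r_{n,N}=n^{-1/2}+\delta_*^{r+1}.$$

**Theorem 3.2 (Exact rate under Gaussian-channel regularity).** *Let $r\ge2$ be an integer, let the times have order $a$, and let $1\le m\le n$. Suppose that $a\le2$ or $m=1$. For large $n$:*

*(i) Every least-squares or gradient procedure with budget $B\le\delta_*^{-(r+d)}$ satisfies*
$$\sup_{p\in\mathcal Q_r}\mathbb E_pW_2(\hat\mu,p)\ge c\,\mathfrak r_{n,N}.$$
*If $a=2$ and $m>1$, the right side is divided by $\sqrt{\log n}$.*

*(ii) There is a deterministic finite class $\mathcal F$, with one ReLU network on each dyadic time band, such that $\log|\mathcal F|\lessapprox\delta_*^{-d}$ and the following holds. Minimize the unweighted, unpenalized loss over $\mathcal F$, and let $\hat\mu$ be the law obtained from a Gaussian input by $O(\sqrt n)$ Euler steps up to time one. Then*
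$$\sup_{p\in\mathcal Q_r}\mathbb E_pW_2(\hat\mu,p)\lessapprox\mathfrak r_{n,N}.$$

**Corollary 3.3 (Necessary and sufficient number of passes).** *Let $d\ge2$ and let the times have order $a\le2$. With $m=\lceil n^{a/(2r+d)}\rceil$ passes and budget $B\lessapprox n^{d/(2r+d)}$, least squares attains the minimax $W_2$ rate $n^{-(r+1)/(2r+d)}$ over $\mathcal Q_r$, up to logarithms. Conversely, for every $\varepsilon>0$ there is $\varepsilon'>0$ such that every least-squares or gradient procedure with*
$$m\le n^{a/(2r+d)-\varepsilon},\qquad B\le n^{(r+d)/(2r+d)-\varepsilon}$$
*has risk at least $n^{-(r+1)/(2r+d)+\varepsilon'}$ for large $n$.*

*Weighting and sampling.* Weighting uniform times by $\rho$ gives the same population objective as sampling from $\rho$. The two have different exponents. In one pass, sampling with small $a$ comes arbitrarily close to the minimax exponent, whereas no weighting of uniform times improves on $a=1$.

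*Diffusion models.* An Ornstein–Uhlenbeck process at time $u$ has noise level of order $\sqrt u$. Uniform diffusion times therefore satisfy the tail condition with $a=2$. Within the budget, one-pass denoising score matching has total variation risk at least $cn^{-r/(2r+d+2)}$.

*Logit-normal times.* For the time law of Esser et al. (2024) and $m=1$, all moments of $\Lambda_i$ are finite, so $n_L(\delta)\le C_Ln\delta^{2L}$ for every $L$. A budget $B=n^b$ then forces $W_1$ risk at least $cn^{-b(r+1)/(r+d)}$. At the usual size $b=d/(2r+d)$, this exponent is only the fraction $d/(r+d)$ of $(r+1)/(2r+d)$.

## 4. Information in a least-squares fit

### 4.1. Convex statistics of a Gaussian vector

**Lemma 4.1 (Conditional second moments).** *Let $\xi\sim N(0,I_D)$. Let $O$ be either the cell containing $\xi$ in a partition of $\mathbb R^D$ into at most $e^B$ convex sets, or the values of at most $B$ adaptively chosen affine functions of $\xi$. Then*
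$$\sum_{i=1}^D\mathbb E\big|\mathbb E[\xi_i^2-1\mid O]\big|\le4B.$$

*Proof.* Let $\bar\xi$ and $\Sigma$ be the conditional mean and covariance given $O$. In the first case, $\Sigma\preceq I$ by the inequality of Brascamp and Lieb (1976) for a Gaussian restricted to a convex set. In the second, orthogonalizing the successive directions shows that $I-\Sigma$ is a projection of rank at most $B$.

In both cases, $\mathbb E[\xi_i^2-1\mid O]=\bar\xi_i^2-(1-\Sigma_{ii})$ is a difference of nonnegative variables with equal means. The sum in the lemma is therefore at most
$$2\,\mathbb E|\bar\xi|^2=2\,\mathbb E\operatorname{tr}(I-\Sigma).$$
This settles the second case. In the first, Jensen's inequality on a cell of probability $w$ gives $e^{|\bar\xi|^2}\le e^{|\bar\xi|^2/2}/w$. Hence $\mathbb E|\bar\xi|^2$ is at most twice the entropy of $O$, and that entropy is at most $B$. ∎

The bound does not depend on $D$. Without convexity, the two cells $\{|\xi|^2\le D\}$ and $\{|\xi|^2>D\}$ already give a sum of order $\sqrt D$.

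### 4.2. A testing family with a Gaussian component

Let $P$ be the Legendre polynomial of degree $L+1$ on $[0,1]$. Thus $|P|\le1$, and $P$ is orthogonal to polynomials of degree at most $L$. Put $Q(v)=\int_0^v(v-u)P(u)\,du$. Both $Q$ and $Q'$ vanish at $0$ and $1$. Define
$$(\phi,\psi,\Psi)(x)=\int_0^1\big(1,P(v),Q(v)\big)\,\varphi(x-ve_1)\,dv.$$
Then $\psi=\partial_1^2\Psi$, and $\psi\ne0$ because Gaussian convolution is injective.

Choose $\zeta\in C_c^\infty$ with $\int\zeta\psi=1$. Take $R_0$ so large that the translates of $\zeta$ by $R_0\mathbb Z^d$ have disjoint supports and
$$\sum_{k\in\mathbb Z^d\setminus\{0\}}\Big|\int\zeta(x)\psi(x-R_0k)\,dx\Big|\le\frac12.\tag{4.1}$$
Let $z_1,\dots,z_M$ be the points of $R_0\delta\mathbb Z^d$ in $[1/3,2/3]^d$, so that $M\asymp\delta^{-d}$. For $F\in\{\phi,\psi,\Psi,\zeta\}$, write $F_j(x)=F((x-z_j)/\delta)$.

Fix $\kappa>0$, independent of $\delta$, such that $\kappa\sum_j\phi_j\le c_0/2$. Fix also $\chi\in C_c^\infty((0,1)^d)$ with values in $[0,1]$ and equal to one on $[1/6,5/6]^d$. With $\epsilon=\epsilon_0\delta^r$ and $\epsilon_0\le1/2$, set
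$$p_\theta=p_0+\kappa\epsilon\delta^2\,\partial_1^2\Big(\chi\sum_j\theta_j\Psi_j\Big),\qquad\theta\in[-1,1]^M.$$
The perturbation has zero mass and zero mean. Its derivatives of order $k$ are bounded by $C_k\epsilon_0\delta^{r-k}$. Hence $p_\theta\in\mathcal H_r$ for small $\epsilon_0$.

*Latent representation.* Let $\tilde p_\theta$ be the law of the following variable $Y$. Draw a label $J\in\{0,\dots,M\}$ with $\mathbb P(J=j)=\kappa\delta^d$ for $j\ge1$. If $J=0$, draw $Y$ from the density proportional to $p_0-\kappa\chi\sum_j\phi_j\ge0$. If $J=j\ge1$, let
$$Y=z_j+\delta(Ve_1+G),\tag{4.2}$$
where $V$ has density $1+\epsilon\theta_jP$ on $[0,1]$ and $G$ is an independent standard Gaussian vector.

Label $j$ contributes $\kappa(\phi_j+\epsilon\theta_j\psi_j)$ to $\tilde p_\theta$. The cutoff differs from one only at distance at least $1/6$ from every $z_j$. Gaussian tails and $\delta\le1/\log n$ therefore give
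$$n\,\mathrm{TV}(p_\theta,\tilde p_\theta)\le Cne^{-c/\delta^2}=o(1),\tag{4.3}$$
uniformly in $\theta$. Write $\tilde{\mathbb E}_\theta$ for expectation when the data have law $\tilde p_\theta$.

*Decoding.* By (4.1), the matrix $\Gamma_{jk}=\delta^{-d}\int\zeta_j\psi_k$ satisfies $\|\Gamma^{-1}\|_{\ell^1\to\ell^1}\le2$. Put $\beta_j(\mu)=(\kappa\epsilon\delta^d)^{-1}\int\zeta_j\,d(\mu-p_0)$, so that $\beta(p_\theta)=\Gamma\theta$. Let $\hat\theta$ be $\Gamma^{-1}\beta(\hat\mu)$ clipped to $[-1,1]^M$. Every function $\sum_j\pm\zeta_j$ is bounded by $C$ and is $(C/\delta)$-Lipschitz. Hence
$$\|\hat\theta-\theta\|_1\le\frac C{\epsilon\delta^d}\min\big\{\delta^{-1}W_1(\hat\mu,p_\theta),\ \mathrm{TV}(\hat\mu,p_\theta)\big\}.\tag{4.4}$$

### 4.3. Sensitivity of the fit to the target

**Proposition 4.2.** *For every procedure in Definition 2.1 and every $\theta\in[-1,1]^M$,*
$$\sum_{j=1}^M\big|\partial_{\theta_j}\tilde{\mathbb E}_\theta\hat\theta_j\big|\le C\epsilon\Big\{M\sqrt{\delta^dn_L(\delta)}+B\Big\},$$
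*where $C$ does not depend on $\epsilon_0$.*

*Proof.* Generate each $Y_i$ from latent variables $(J_i,V_i,G_i)$ as above, and let $\mathcal I=\{i:J_i\ge1\}$. Only the laws of the $V_i$ depend on $\theta$. Thus
$$\partial_{\theta_j}\tilde{\mathbb E}_\theta\hat\theta_j=\epsilon\,\tilde{\mathbb E}_\theta\Big[\hat\theta_j\sum_{i:J_i=j}S_i(V_i)\Big],\qquad S_i=\frac P{1+\epsilon\theta_{J_i}P}.\tag{4.5}$$
We split each score into a part with small variance and a part that is conditionally orthogonal to affine functions.

*Step 1: The conditional law of the data.* Let $\mathcal G$ be generated by $\mathcal D$, all labels, and $(Y_i)_{i\notin\mathcal I}$. Given the times, the inputs formed from $Y_i$ have the sufficient statistic
$$\bar X_i=\Lambda_i^{-1}\sum_l\frac{T_{il}X_{il}}{(1-T_{il})^2}\sim N(Y_i,\Lambda_i^{-1}I_d).$$
For $i\in\mathcal I$, set
$$x_i=\frac{\bar X_i-z_{J_i}}\delta,\qquad\alpha_i=\frac{\delta^2\Lambda_i}{1+\delta^2\Lambda_i},\qquad b_i=\alpha_i\,x_i\cdot e_1.$$
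Given the times, $J_i$ and $V_i$, we have $x_i\sim N(V_ie_1,\alpha_i^{-1}I_d)$. Given $\mathcal G$, the $V_i$ are therefore independent, with densities
$$\pi_i(v)\propto\big(1+\epsilon\theta_{J_i}P(v)\big)\,e^{b_iv-\alpha_iv^2/2},\qquad0\le v\le1.$$
Gaussian conditioning in (4.2) gives
$$Y_i=z_{J_i}+\delta\big\{\alpha_ix_i+(1-\alpha_i)V_ie_1+\sqrt{1-\alpha_i}\,\xi_i\big\},\tag{4.6}$$
where $\xi=(\xi_i)_{i\in\mathcal I}$ is standard Gaussian given $(\mathcal G,V)$.

*Step 2: The affine part of the score.* If $|b_i|\le1$, let $\bar S_i$ be the projection of $S_i$ onto $\operatorname{span}\{1,v\}$ in $L^2(\pi_i)$. Otherwise let $\bar S_i=S_i$. We claim that
$$\|\bar S_i\|_\infty\le C\big(|b_i|+\sqrt{\alpha_i}\big)^L.\tag{4.7}$$
This is clear if $|b_i|>1$, since $|S_i|\le2$. If $|b_i|\le1$, then $c\le\pi_i\le C$, and so
$$\|\bar S_i\|_\infty\le C\max_{k=0,1}\Big|\int_0^1v^kP(v)\,e^{b_iv-\alpha_iv^2/2}\,dv\Big|.$$
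The Taylor polynomial of degree $L-1$ of the exponential contributes zero to these integrals. The $L$th derivative of the exponential is at most $C(|b_i|+\sqrt{\alpha_i})^L$. This proves (4.7).

Given the times, the variables $\mathbf 1\{J_i=j\}\bar S_i(V_i)$ are independent over $i$. They are centered, because the projection preserves conditional means and $\int P=0$. Moreover, $b_i-\alpha_iV_i\sim N(0,\alpha_i)$. By (4.7), their variances are at most $C\delta^d\alpha_i^L$. Since $|\hat\theta_j|\le1$,
$$\sum_j\Big|\tilde{\mathbb E}_\theta\Big[\hat\theta_j\sum_{i:J_i=j}\bar S_i(V_i)\Big]\Big|\le CM\sqrt{\delta^dn_L(\delta)}.\tag{4.8}$$

*Step 3: Convexity.* For fixed $\mathcal D$, the responses (2.1) are affine in $Y$, and the quadratic term of (2.2) is the same for every $k$. Each set $\{Y:\hat k=k\}$ is therefore an intersection of open and closed halfspaces. For fixed $\mathcal G$ and $V=v$, (4.6) makes $Y$ an affine function of $\xi$. For both kinds of procedure, $\hat\theta$ is thus a function of a statistic $O$ as in Lemma 4.1.

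Let $u_j(v)=\tilde{\mathbb E}_\theta[\hat\theta_j\mid\mathcal G,V=v]$, defined by Gaussian integration in (4.6). Shifting $v_i$ by $s$ has the same effect as shifting $\xi_i$ by $\sqrt{1-\alpha_i}\,se_1$. Hence $u_j$ is smooth, and
$$\partial_{v_i}^2u_j(v)=(1-\alpha_i)\,\mathbb E_\xi\big[\hat\theta_j\,\{(\xi_i\cdot e_1)^2-1\}\big].$$
Lemma 4.1 gives, for every $v$,
$$\sum_{i\in\mathcal I}\big|\partial_{v_i}^2u_{J_i}(v)\big|\le4B.\tag{4.9}$$

*Step 4: The remaining part of the score.* Put $R_i=S_i-\bar S_i$ and
$$A_i(v)=\int_0^v(v-u)R_i(u)\pi_i(u)\,du.$$
Since $R_i\pi_i$ is orthogonal to $1$ and $v$, both $A_i$ and $A_i'$ vanish at the endpoints. Also $|A_i|\le C\pi_i$. Indeed, $A_i=0$ if $|b_i|>1$, and otherwise $|R_i|\le C$ and $c\le\pi_i\le C$. Integrating by parts twice in $v_i$ yields
$$\big|\tilde{\mathbb E}_\theta[\hat\theta_{J_i}R_i(V_i)\mid\mathcal G]\big|=\Big|\int\partial_{v_i}^2u_{J_i}(v)\,A_i(v_i)\prod_{i'\ne i}\pi_{i'}(v_{i'})\,dv\Big|\le C\,\tilde{\mathbb E}_\theta\big[|\partial_{v_i}^2u_{J_i}(V)|\bigm|\mathcal G\big].$$
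By (4.9), the sum over $i\in\mathcal I$ is at most $CB$. Together with (4.5) and (4.8), this proves the proposition. ∎

### 4.4. Proof of the lower bounds

*Proof of Theorem 3.1.* Let $\theta$ be uniform on $[-1,1]^M$, and draw the data from $\tilde p_\theta$. Use $|\theta_j-\hat\theta_j|\ge\theta_j(\theta_j-\hat\theta_j)$ and integrate by parts in $\theta_j$:
$$\mathbb E\|\hat\theta-\theta\|_1\ge\frac M3-\sum_j\mathbb E\Big[\frac{1-\theta_j^2}2\,\partial_{\theta_j}\tilde{\mathbb E}_\theta\hat\theta_j\Big].$$
By Proposition 4.2, (3.1), and $M\asymp\delta^{-d}$, the last sum is at most $C\epsilon_0M$. Fix $\epsilon_0$ so that the right side is at least $M/4$. By (4.3), the left side remains at least $M/5$ when the data are drawn from $p_\theta$. Both conclusions now follow from (4.4). ∎

*Proof of Theorem 3.2(i).* Take $p_0=\varphi$. By (3.2) and $n_L\le n$, condition (3.1) holds with $\delta=c\delta_*$. If $a=2$ and $m>1$, use $\delta=c\delta_*(\log n)^{-1/(2r+d+2)}$ instead. Apply Theorem 3.1 and $W_2\ge W_1$. The term $n^{-1/2}$ is the minimax bound quoted in Section 2.3. ∎

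## 5. Approximation, estimation, and stability of the flow

We use the following facts from Theorem 4.1 and Section 5.4 of Gao et al. (2024). Uniformly over $p\in\mathcal Q_r$,
$$|v_p(t,x)|+|\partial_tv_p(t,x)|\le C(1+|x|),\qquad\|D_xv_p(t,x)\|\le C,\tag{5.1}$$
and the flow of $v_p$ carries $\varphi$ to $p_t$. The flow maps are thus uniformly bi-Lipschitz, which gives $ce^{-C|x|^2}\le p_t(x)\le Ce^{-c|x|^2}$, as in their Corollary 4.2.

Write $\|f\|_t=\|f(t,\cdot)\|_{L^2(p_t)}$. Suppose $|f|\le CA$ and $\operatorname{Lip}_xf\le C$, and suppose $\operatorname{Lip}_tf\le CA$ within each of $K_{\rm num}$ equal time steps. Then the Euler law $\hat\mu$ of $f$ satisfies
$$W_2(\hat\mu,p)\le C\int_0^1\|f-v_p\|_t\,dt+CA/K_{\rm num}.\tag{5.2}$$
Throughout, $A=K_A\sqrt{\log n}$ with $K_A$ a large constant.

### 5.1. A product sieve

The following two lemmas are proved in Appendix A.

**Lemma 5.1 (Entropy at a given noise level).** *For $1/n\le s\le1$, there is a set $\mathcal N(s)\subset\mathcal Q_r$ with $\log|\mathcal N(s)|\lessapprox s^{-d}$ and the following property. For each $p\in\mathcal Q_r$, some $q\in\mathcal N(s)$ satisfies $|v_p-v_q|\le1/n$ on $[0,1-s/2]\times[-2A,2A]^d$.*

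**Lemma 5.2 (Polynomial approximation in the noise level).** *For $p\in\mathcal Q_r$, $z\in\mathbb R^d$ and $0<h_0\le1/2$, the function $h\mapsto h\nabla\ell_h(z)$ is within $Ch_0^r\{1+|z|+\log(1/h_0)\}^C$ of a polynomial of degree less than $r$, uniformly on $(0,h_0]$.*

Let $s_k=2^{-k}$ and choose $k_*$ with $\delta_*\le s_{k_*}<2\delta_*$. Put $I_k'=[1-s_k,1-s_k/2)$. The time bands are $I_k=I_k'$ for $0\le k<k_*$, and $I_{k_*}=[1-s_{k_*},1]$.

For $q\in\mathcal Q_r$, interpolate $v_q$ affinely on the Kuhn triangulation of a grid of mesh at most $1/n$ in $[0,1]\times[-A,A]^d$. Clip the inputs to this box and call the result $f_q$. It is continuous and piecewise affine, hence a ReLU network (Arora et al., 2018). Its partial derivatives are coordinate difference quotients of $v_q$. By (5.1) and the Gaussian tails,
$$|f_q|\le CA,\quad\operatorname{Lip}_xf_q\le C,\quad\operatorname{Lip}_tf_q\le CA,\quad\sup_t\|f_q-v_q\|_t\lessapprox1/n.\tag{5.3}$$
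Define
$$\mathcal F=\Big\{\sum_{k=0}^{k_*}\mathbf 1_{I_k}(t)\,f_{q_k}(t,x):\ q_k\in\mathcal N(s_k)\Big\}.$$
Lemma 5.1 gives $\log|\mathcal F|\lessapprox\delta_*^{-d}$.

### 5.2. Extrapolation to the terminal time

The density $\rho$ may vanish at one, so we control the last band through its first half. With $t=1/(1+h)$, Tweedie's formula reads $t\,v_p(t,tz)=tz+h\nabla\ell_h(z)$. For $p,q\in\mathcal Q_r$, put $\Delta(h,z)=t\,(v_p-v_q)(t,tz)$.

Let $h_0=s_{k_*}/(1-s_{k_*})$. The last band corresponds to $h\le h_0$, and $h\in[h_0/2,h_0]$ implies $t\in I'_{k_*}$. Lemma 5.2 and the equivalence of norms on polynomials of degree less than $r$ give, for $z\in[-2A,2A]^d$,
$$\sup_{0<h\le h_0}|\Delta(h,z)|^2\lessapprox\frac1{h_0}\int_{h_0/2}^{h_0}|\Delta(h,z)|^2\,dh+\delta_*^{2r}.\tag{5.4}$$
Combining this with Lemma 5.1 and (5.3), we get
$$\min_{q\in\mathcal N(s_k)}\ \sup_{t\in I_k}\|f_q-v_p\|_t\lessapprox n^{-1}+\delta_*^r\,\mathbf 1\{k=k_*\}.\tag{5.5}$$

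The heat equation gives $\partial_h\ell_h=h(\operatorname{tr}D^2\ell_h+|\nabla\ell_h|^2)$. By (2.3), the densities $e^{\ell_h}$ with $h\le h_0$ are comparable to one another on $[-2A,2A]^d$. Integrate (5.4) against them, and use the Gaussian tails outside the cube. With (5.3), this yields, for every $q\in\mathcal Q_r$,
$$\sup_{t\in I_{k_*}}\|f_q-v_p\|_t^2\lessapprox\frac1{s_{k_*}}\int_{I'_{k_*}}\|f_q-v_p\|_t^2\,dt+\delta_*^{2r}.\tag{5.6}$$

### 5.3. An oracle inequality with repeated observations

The minimization over $\mathcal F$ separates across bands. Fix $k$ and let $\hat q$ be the selected element of $\mathcal N(s_k)$. Put $\rho_k=\int_{I_k}\rho\asymp s_k^a$ and
$$\mathcal R(q)=\int_{I_k}\|f_q-v_p\|_t^2\,\rho(t)\,dt.$$
The variables
$$D_i(q)=\sum_{l:\,T_{il}\in I_k}\big\{|f_q(T_{il},X_{il})-U_{il}|^2-|v_p(T_{il},X_{il})-U_{il}|^2\big\}$$
are independent, with mean $m\mathcal R(q)$.

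Let $E_i$ be the event that all coordinates of $Y_i,Z_{i1},\dots,Z_{im}$ lie in $[-A,A]$ and that at most $\nu=C(m\rho_k+\log n)$ of the times $T_{il}$ lie in $I_k$. For large constants, $\mathbb P(E_i^c)\le n^{-20}$. On $E_i$, each summand has absolute value at most $CA|f_q-v_p|\le CA^2$. Cauchy–Schwarz then gives, for $D_i'=D_i\mathbf 1_{E_i}$,
$$|D_i'|\le CA^2\nu,\qquad\mathbb E D_i'^2\le CA^2\nu\,m\mathcal R(q),\qquad|\mathbb ED_i'-m\mathcal R(q)|\le n^{-5}.$$

Apply Bernstein's inequality and a union bound. With probability at least $1-n^{-5}$, all $E_i$ hold and, for every $q\in\mathcal N(s_k)$,
$$\Big|\frac1N\sum_iD_i(q)-\mathcal R(q)\Big|\le\frac12\mathcal R(q)+\eta_k,\qquad\eta_k=\frac{CA^2\nu\log(n|\mathcal N(s_k)|)}N.$$
On this event, $\mathcal R(\hat q)\le3\min_q\mathcal R(q)+4\eta_k$. Elsewhere, $\mathcal R(\hat q)\le CA^2$. Take expectations, divide by $\rho_k$, and use (5.5). Since $\rho\ge c\rho_k/s_k$ on $I_k'$,
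$$\mathbb E\,\frac1{s_k}\int_{I_k'}\|f_{\hat q}-v_p\|_t^2\,dt\lessapprox\delta_*^{2r}\,\mathbf 1\{k=k_*\}+s_k^{-d}\Big(\frac1n+\frac1{Ns_k^a}\Big).\tag{5.7}$$

### 5.4. Proof of the learning guarantee

*Proof of Theorem 3.2(ii).* Let $\hat f$ be the minimizer. By (5.6), (5.7) and Cauchy–Schwarz,
$$\mathbb E\int_0^1\|\hat f-v_p\|_t\,dt\lessapprox\delta_*^{r+1}+\sum_{k\le k_*}\big(n^{-1/2}s_k^{1-d/2}+N^{-1/2}s_k^{1-(d+a)/2}\big).$$
Each of the two terms in parentheses is monotone in $s_k$. Each is at most $n^{-1/2}$ at $s_k=1$, and at most $\delta_*^{r+1}$ at $s_k=\delta_*$. The right side is therefore $\lessapprox\mathfrak r_{n,N}$.

Let $K_{\rm num}$ be the least power of two above $\sqrt n$. Every Euler step then lies in one band, and (5.2) completes the proof. ∎

*Proof of Corollary 3.3.* With the stated number of passes, $\delta_*=n^{-1/(2r+d)}$, so Theorem 3.2(ii) matches the minimax lower bound. For the converse, (3.2) shows that (3.1) holds with $L=1$ and $\delta=n^{-1/(2r+d)+\varepsilon''}$ for small $\varepsilon''>0$. ∎

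## 6. Sharpness of the entropy threshold

Some restriction on the budget is unavoidable, since a large enough class can encode the data set in $\hat k$. The restriction in (3.1) has the correct exponent.

**Theorem 6.1 (Faster rates above the threshold).** *Let $d\ge2$, $r>0$ and $m=1$, and let the times have order $a$. For every $\varepsilon>0$ there are $\varepsilon'>0$ and, for large $n$, a least-squares procedure with*
$$B\le n^{\frac{r+d}{2r+d+a}+\varepsilon}\qquad\text{and}\qquad\sup_{p\in\mathcal H_r}\mathbb E_pW_1(\hat\mu,p)\le n^{-\frac{r+1}{2r+d+a}-\varepsilon'}.$$

With $\varepsilon=0$, Theorem 3.1 forces risk at least $cn^{-(r+1)/(2r+d+a)}$ on the same class. The procedure in Theorem 6.1 does not estimate the velocity. It uses the selected index to transmit nonlinear averages of the data. The construction is in Appendix B.

## 7. Related work

Nearly minimax rates with time and noise integrated out were obtained by Oko et al. (2023) and Stéphanovitch et al. (2025) for diffusion models. Fukumizu et al. (2025) and González-Sanz et al. (2026) obtained them for flow matching. The benchmark rates on the cube are due to Niles-Weed and Berthet (2022).

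Oko et al. remark that a sampled loss calls for polynomially many draws or a modified time law, and attribute this to the unbounded score. Theorem 3.1 proves this alternative for all classes within the budget. It also applies to flow matching, whose responses have bounded variance.

The closest upper bound is that of Gao and Jiao (2026), who obtain the exponent $(r+1)/(2r+d+1)$ in $N$ on the cube. Section 5 follows the dyadic-band strategy of these papers, including Gao and Jiao's separation of the $1/n$ and $1/N$ fluctuations. It adds the GCR class, all dimensions, and the extrapolation needed for general time laws.

With $p_0$ uniform, Theorem 3.1 matches both terms of Gao and Jiao's rate. Their networks have real parameters, so our bound applies to minimizers over nets of their class, and not literally to their exact minimizer. We know of no earlier lower bound for the term in $N$. Table 1 summarizes the comparison.

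**Table 1.** $W_2$ rates for $d\ge3$, with logarithms suppressed. Sampled times are uniform.

| Result | Setting | Rate | Bound |
|---|---|---|---|
| Gao et al. (2024) | GCR, one pass | $n^{-\frac r{2r+d}}$ | Upper |
| Gao et al. (2024) | GCR, any estimator | $n^{-\frac{r+1}{2r+d}}$ | Lower |
| González-Sanz et al. (2026) | Hölder ratio $p/\varphi$, integrated loss | $n^{-\frac{r+1}{2r+d}}$ | Upper |
| Gao and Jiao (2026) | Cube, $m$ passes | $n^{-\frac{r+1}{2r+d}}+N^{-\frac{r+1}{2r+d+1}}$ | Upper |
| Theorem 3.1 | Cube, $m$ passes, any class within the budget | $n^{-\frac{r+1}{2r+d}}+N^{-\frac{r+1}{2r+d+1}}$ | Lower |
| Theorem 3.2 | GCR, $m$ passes, best class within the budget | $n^{-\frac{r+1}{2r+d}}+N^{-\frac{r+1}{2r+d+1}}$ | Both |

Lemma 4.1 is a version for partitions of known facts about one polytope. De et al. (2023, Proposition 69) bound its total convex influence by the logarithm of the number of facets. Imaizumi and Otsu (2020, Lemma E.1) give a related nuclear-norm bound. Fotakis et al. (2021) study Gaussian mean estimation from convex partitions. Entropy bounds on conditional means are standard in information-constrained estimation (Acharya et al., 2020). The new step is Proposition 4.2, which converts this geometry into a nonparametric lower bound for least squares.

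Lemma 5.1 uses moment matching for Gaussian mixtures, as in Ghosal and van der Vaart (2001). Appendix B adapts the random-subset constructions of Talagrand (1996), O'Donnell and Wimmer (2007), and De et al. (2023), together with the Gumbel-max identity.

## 8. Conclusion and discussion

One pass of training pairs contains the whole sample, but a least-squares fit of moderate size cannot extract it. At scale $\delta$, the fit effectively uses $\min\{n,N\delta^a\}$ observations. This determines the rate and the number of passes required. More draws or a different time distribution remove the loss. Within the budget, a different architecture, weighting or sampler does not.

The lower bound does not cover long runs of small-batch gradient descent, whose budget exceeds the threshold. The upper bound carries logarithmic factors, and we give no efficient way to minimize over its sieve. We have not determined the best rate for budgets well above the threshold, or for many passes when $a>2$.

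## Appendix A. Proofs of the approximation lemmas

*Proof of Lemma 5.1.* For $q\in\mathcal Q_r$ and $(t,x)$ in the stated region,
$$q_t(x)=\int g_0\,dq,\qquad q_t(x)v_q(t,x)=\int g_1\,dq,$$
where $g_0(y)=\varphi_{(1-t)^2}(x-ty)$ and $g_1(y)=g_0(y)(y-x)/(1-t)$. On this region, $q_t(x)\ge n^{-C}$ and $|v_q|\le CA$. It suffices to match both integrals to within $O(n^{-C_1})$ for a large constant $C_1$.

By the Gaussian tails, the part of each integral outside $[-A_1,A_1]^d$ is at most $n^{-C_1}$ for some $A_1=C\sqrt{\log n}$. Cover this cube by $\lessapprox s^{-d}$ disjoint cubes of side $s$. Since $1-t\ge s/2$, the entire functions $g_0,g_1$ are bounded by $n^C$ on the complex polydisc of radius $s$ about each center $y_0$.

By Cauchy's estimates, their Taylor coefficients in $(y-y_0)/s$ are at most $n^C$. On the small cube, this variable lies in $[-1/2,1/2]^d$. Truncation at degree $C\log n$ in each coordinate therefore has error at most $n^{-C_1}$.

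Both integrals are thus determined to the required accuracy, uniformly in $(t,x)$, by $\lessapprox s^{-d}$ local moments of $q$, each in $[-1,1]$ and rounded to precision $n^{-C}$. Choose one $q\in\mathcal Q_r$ for each rounded array that occurs. ∎

*Proof of Lemma 5.2.* Write $\Xi=1+|z|+\log(1/h)$. Let $1\le j\le r-1$. By the heat equation, $h^{-1}\partial_hD^j\ell_h$ is a combination of derivatives of $\ell_h$ of order $j+2$ and of products of two derivatives whose positive orders sum to $j+2$. Thus (2.3) gives $|\partial_hD^j\ell_h(z)|\le C(1+|z|+1/h)$. Integration from $h=1$ yields $|D^j\ell_h(z)|\le C\Xi$.

For $j=r-1$, each product has a factor of order at most $r-1$. The estimate just proved then improves the bound to $|\partial_hD^{r-1}\ell_h|\le C\Xi^2$. For $h\le1/2$, the function $F=D^{r-1}(\ell_h-\ell_{2h})$ therefore satisfies $|F|\le Ch\Xi^2$ within distance $h$ of $z$. Also $|D^2F|\le C/h$. Taylor's formula at distance $h$ gives $|DF(z)|\le C\Xi^2$. Summing over dyadic scales, we obtain
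$$|D^j\ell_h(z)|\le C\Xi^3\quad(1\le j\le r),\qquad|D^{r+1}\ell_h(z)|\le C/h.$$

Let $\tau=h^2/2$ and $k=\lfloor r/2\rfloor$. By induction from the heat equation, $\partial_\tau^k\nabla\ell$ is a combination of products of spatial derivatives whose positive orders sum to $2k+1$. This total equals $r$ for odd $r$ and $r+1$ for even $r$. In both cases,
$$|\partial_\tau^k\nabla\ell|\le C\,\Xi^Ch^{r-1-2k}.$$
The Taylor polynomial of $\nabla\ell$ of degree $k-1$ in $\tau$, taken at $h_0^2/2$, thus has error at most
$$C\int_0^{h_0}h^{2k-2}\,\Xi^Ch^{r-1-2k}\,h\,dh\le Ch_0^{r-1}\{1+|z|+\log(1/h_0)\}^C.$$
Multiplying by $h$ gives a polynomial of degree at most $2k-1<r$ with the stated error. ∎

## Appendix B. Proof of Theorem 6.1

Let $m=1$. Given the design, maximization over any finite family of affine functions of $Y$ has the form (2.2). Indeed, to $\ell(Y)=\sum_ic_i\cdot Y_i+c'$ assign a field with $f(T_i,X_i)=(1-T_i)c_i/2$. With unit weights and a suitable penalty, (2.2) equals $\sum_i|U_i|^2-\ell(Y)$.

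Several such maximizations can be merged into one by taking all sums with one function from each family. Their budgets add.

**Lemma B.1 (Nonlinear averages from one maximizer).** *Let $\|G\|_{C^2}\le1$ on the unit ball, let $1\le\nu\le n$, and let $s\in[\log n,n]$ be an integer. There is a random family of at most $e^{Cs\log n}$ affine functions of $(u_1,\dots,u_\nu)$ with the following property. For any fixed points $u_i$ in the unit ball, with probability at least $1-Cn^{-10}$, the maximizing index determines $\nu^{-1}\sum_iG(u_i)$ to within $C(\log n)/s$.*

*Proof.* For a small constant $c_1$, the functions $\Phi_\pm(u)=\log(e^{|u|^2}\pm c_1G(u))$ are convex, bounded by $2$, and $C$-Lipschitz on the ball. It suffices to recover $\nu^{-1}\sum_ie^{\Phi(u_i)}$ for $\Phi=\Phi_\pm$.

Let $\tilde\Phi$ be a maximum of $n^C$ tangent planes that is within $1/n$ of $\Phi$ on the ball. For $b\le K_0=\lceil e^{30s}\rceil$, draw independent uniform indices $i_{b1},\dots,i_{bs}$ and independent standard Gumbel variables $g_b$. Set
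$$\sigma_b=\sum_{l\le s}\tilde\Phi(u_{i_{bl}}),\qquad F=\max_b(\sigma_b+g_b).$$
The variable $F-\log\sum_be^{\sigma_b}$ is standard Gumbel. Since $|\sigma_b|\le3s$, Chebyshev's inequality shows that $K_0^{-1}\sum_be^{\sigma_b}$ is within a factor two of its mean, except with probability $4e^{-18s}$. That mean is $(\nu^{-1}\sum_ie^{\tilde\Phi(u_i)})^s$. Hence, with probability at least $1-Cn^{-10}$, we have $1\le F\le n^2$ and
$$F=\log K_0+s\log\Big(\nu^{-1}\sum_ie^{\Phi(u_i)}\Big)+O(\log n).$$

Finally, $F$ is a maximum of at most $K_0n^{Cs}$ affine functions $\ell$. In the family $\{j\ell-j^2/2:1\le j\le n^2\}$, the maximizing integer $j$ is within $1/2$ of $F$. ∎

*Proof of Theorem 6.1.* Let $k=n^{\varepsilon_1}$ with $\varepsilon_1$ small, and let $\delta=(nk^a)^{-1/(2r+d+a)}$. Take a compactly supported orthonormal wavelet basis of smoothness greater than $\max\{r,2\}$. At each dyadic scale $h\le1$, there are $O(h^{-d})$ basis functions $\omega$ whose supports meet the cube.

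*Step 1: Reduction to coefficients.* Given estimates $\hat\beta_\omega$ at the scales $h\ge\delta$, put $\check p=p_0+\sum_\omega(\hat\beta_\omega-\int\omega p_0)\,\omega$. Use the norm dual to the $1$-Lipschitz functions vanishing at the origin. Such functions have coefficients $O(h^{1+d/2})$, and $p-p_0$ has coefficients $O(h^{r+d/2})$.

Let $\hat\mu$ be the point nearest to $\check p$ in a finite $1/n$-net of $\mathcal H_r$. Then $W_1(\hat\mu,p)\le C$, and
$$W_1(\hat\mu,p)\le C\delta^{r+1}+C\sum_\omega h^{1+d/2}\Big|\hat\beta_\omega-\int\omega p\Big|.\tag{B.1}$$
Events of probability $O(1/n)$ can therefore be discarded.

*Step 2: Sampling error.* At scale $h$, use the indices $\mathcal I_h=\{i:1-T_i\le\min(kh,1/2)\}$. Outside a negligible event, $|\mathcal I_h|\ge cn\min(1,kh)^a$ at all scales and $\max_i|Z_i|\le C\sqrt{\log n}$.

Let $\bar\beta_\omega$ be the average of $\omega(Y_i)$ over $\mathcal I_h$. The expected contribution to (B.1) of the errors of these averages at scale $h$ is at most
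$$Ch^{1-d/2}\{n\min(1,kh)^a\}^{-1/2}\le C\delta^{r+1}.$$
The inequality holds because $d\ge2$, so the left side is largest at $h=\delta$.

*Step 3: Computing the averages.* Fix a point $z$ in the support of $\omega$, and put $w=Ckh\sqrt{\log n}$. The set
$$\mathcal I_\omega=\{i\in\mathcal I_h:|X_i/T_i-z|\le w\}$$
depends only on the design. It contains every $i\in\mathcal I_h$ with $\omega(Y_i)\ne0$, and its members satisfy $|Y_i-z|\le2w$.

Apply Lemma B.1 to $u_i=(Y_i-z)/(2w)$, $i\in\mathcal I_\omega$, with
$$G(u)=c\,h^{d/2}(h/w)^2\,\omega(z+2wu),\qquad s=\lceil k^{d+2}h\,\delta^{-r-1}\rceil.$$
For small $\varepsilon_1$, this $s$ lies in $[\log n,n]$. The lemma yields $\hat\beta_\omega$, which we set to zero if $\mathcal I_\omega$ is empty. Since $p$ is bounded, $\mathbb E(|\mathcal I_\omega|/|\mathcal I_h|)\le Cw^d$. Outside the discarded events, the mean of $|\hat\beta_\omega-\bar\beta_\omega|$ is therefore $\lessapprox h^{d/2}k^{d+2}/s$. The contribution to (B.1) at each scale is $\lessapprox\delta^{r+1}$.

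The total risk is $\lessapprox\delta^{r+1}$, and the total budget is $\lessapprox\sum_hh^{-d}s\lessapprox k^{d+2}\delta^{-(r+d)}$. Choosing $\varepsilon_1$ small proves the theorem. ∎
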